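\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{A short proof of the precise local limit theorem\\
for the multinomial distribution and an application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ouimet2021a} used Stirling's formula and a succession of Taylor
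expansions to prove a local limit theorem for the multinomial distribution,
with explicit terms of orders $N^{-1/2}$ and $N^{-1}$, that goes back to
\citet{SF1984}. We prove the same theorem, with the same range and error
term, by differentiating a Poisson log-probability with respect to its
mean. One telescoping sum then replaces Stirling's formula and every
Taylor expansion except a final one of the exponential function. The
argument gives the terms of all orders at no extra cost. As an application,
we obtain a brief non-asymptotic proof of Ouimet's bound on the Le Cam
distance between multinomial and multivariate normal experiments.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $d,N\in\N=\{1,2,\dots\}$, and let $\bb{p}\in(0,1)^d$ be such that
$q=p_{d+1}:=1-\|\bb{p}\|_1$ is positive. For $\bb{k}\in\N_0^d$, put
$k_{d+1}:=N-\|\bb{k}\|_1$. The $\mathrm{Multinomial}(N,\bb{p})$
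distribution gives each $\bb{k}$ with $k_{d+1}\geq0$ the mass
\begin{equation}\label{eq:pmf}
  p_N(\bb{k})=N!\prod_{i=1}^{d+1}\frac{p_i^{k_i}}{k_i!}.
\end{equation}
It has mean $N\bb{p}$ and covariance matrix $N\Sigma$, with
$\Sigma:=\mathrm{diag}(\bb{p})-\bb{p}\bb{p}^{\top}$. Recall that
$\det\Sigma=p_1\cdots p_{d+1}$ and
$(\Sigma^{-1})_{ij}=p_i^{-1}\ind_{\{i=j\}}+q^{-1}$ \citep{TS1992}.
The centered normal density with covariance $\Sigma$ is therefore
\begin{equation}\label{eq:phi}
  \phi_\Sigma(\bb{x})
  =\frac{1}{\sqrt{(2\pi)^d\,p_1\cdots p_{d+1}}}
  \exp\bigg(-\sum_{i=1}^{d+1}\frac{x_i^2}{2p_i}\bigg),
  \qquad \bb{x}\in\R^d,\quad x_{d+1}:=-\sum_{i=1}^d x_i.
\end{equation}
Our aim is to derive the known expansion of \eqref{eq:pmf} around
\eqref{eq:phi} from first principles, with very little computation. The
statements are in Section~\ref{sec:main} and an application is in
Section~\ref{sec:application}. The proofs, in Section~\ref{sec:proofs},
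can be read directly after Section~\ref{sec:main}.

\begin{remark}
We write $u=\OO(v)$ if $|u|\leq Cv$ on the whole range under
consideration. Subscripts list the parameters on which $C$ may depend.
\end{remark}

\section{Main result}\label{sec:main}

Local expansions for general lattice sums can be found in Section~22 of
\citet{BR1976}. For the multinomial distribution, the term of order
$N^{-1/2}$ appears in Lemma~2 of \citet{Arenbaev1976}, and the term of
order $N^{-1}$ in Lemma~2.1 of \citet{SF1984}, who used Fourier inversion.
The version proved here is Theorem~2.1 of \citet{Ouimet2021a}. His proof
applies Stirling's formula, with its correction term, to each factorial.
It then uses five Taylor expansions, two of them multivariate, and
multiplies three truncated series.

That method was later streamlined, for the Poisson distribution in
Lemma~2.1 of \citet{Ouimet2021b}, and for the multinomial distribution,
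to one order less, in Proposition~2.4 of \citet{BO2023}. To expand the
logarithm of the probability, both proofs need four estimates: Stirling's
formula with a remainder, and the expansions of $(1+y)\log(1+y)$,
$\log(1+y)$ and $(1+y)^{-1}$. Theorem~4.1 of \citet{Elezovic2026} reaches
all orders by quoting the shifted Stirling series, but it covers only
bounded $\bb{k}-N\bb{p}$.

We use none of these estimates. Instead, we hold the count fixed and
differentiate with respect to the mean. The factorial and the logarithms
disappear, and what remains telescopes.

\begin{theorem}[Local limit theorem; \citealp{SF1984,Ouimet2021a}]
\label{thm:main}
Write $\delta_i:=(k_i-Np_i)/\sqrt{N}$ for $1\leq i\leq d+1$, and
$\bb{\delta}_{\bb{k}}:=(\delta_1,\dots,\delta_d)^{\top}$, so that
$\delta_{d+1}=-\sum_{i=1}^d\delta_i$. For $\eta\in(0,1)$, define the bulk
\begin{equation}\label{eq:bulk}
  \mathcal{B}_{N,\bb{p}}(\eta):=\bigg\{\bb{k}\in\N_0^d:
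  \bigg|\frac{\delta_i}{\sqrt{N}p_i}\bigg|\leq\eta N^{-1/3}
  \text{ for } 1\leq i\leq d+1\bigg\}.
\end{equation}
For all $N\in\N$ and $\bb{k}\in\mathcal{B}_{N,\bb{p}}(\eta)$,
\begin{equation}\label{eq:LLT}
  \frac{p_N(\bb{k})}{N^{-d/2}\phi_\Sigma(\bb{\delta}_{\bb{k}})}
  =1+\frac{A_1}{\sqrt{N}}+\frac{\frac12A_1^2+A_2}{N}
  +\OO_{d,\bb{p},\eta}
  \bigg(\frac{(1+\|\bb{\delta}_{\bb{k}}\|_1)^9}{N^{3/2}}\bigg),
\end{equation}
where
\[
  A_1:=\sum_{i=1}^{d+1}
  \bigg(\frac{\delta_i^3}{6p_i^2}-\frac{\delta_i}{2p_i}\bigg),
  \qquad
  A_2:=\frac1{12}+\sum_{i=1}^{d+1}
  \bigg(\frac{\delta_i^2}{4p_i^2}-\frac{\delta_i^4}{12p_i^3}
  -\frac1{12p_i}\bigg).
\]
\end{theorem}

This is the symmetrized form (2.4) of \citet{Ouimet2021a}. His form (2.2)
is the same formula with $\delta_{d+1}$ eliminated; we carry out the
substitution in Appendix~\ref{sec:appendix}.

The theorem is a statement about one coordinate at a time. Set
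\[
  P_\lambda(k):=\frac{e^{-\lambda}\lambda^k}{k!},\qquad
  G(k,\lambda):=\log\big(\sqrt{2\pi\lambda}\,P_\lambda(k)\big),
  \qquad k\in\N_0,\ \lambda>0.
\]
Formula \eqref{eq:pmf} can be written
$p_N(\bb{k})=\prod_{i=1}^{d+1}P_{Np_i}(k_i)/P_N(N)$, which is the
classical representation by conditioned Poisson variables
\citep[see, e.g.,][]{Levin1981}. Dividing by \eqref{eq:phi} gives
\begin{equation}\label{eq:split}
  \log\frac{p_N(\bb{k})}{N^{-d/2}\phi_\Sigma(\bb{\delta}_{\bb{k}})}
  =\sum_{i=1}^{d+1}\bigg\{G(k_i,Np_i)+\frac{\delta_i^2}{2p_i}\bigg\}-G(N,N).
\end{equation}

We express $G$ through the Bernoulli polynomials $B_j$, of which we use
only the properties
\begin{equation}\label{eq:Bernoulli}
  B_1(x)=x-\tfrac12,\qquad
  B_j'=jB_{j-1}\quad\text{and}\quad B_j(1)=B_j(0)\quad\text{for } j\geq2.
\end{equation}
Theorem~\ref{thm:main} needs only $j\leq4$, where these properties can be
read off from
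\[
  B_2(x)=x^2-x+\tfrac16,\qquad
  B_3(x)=x^3-\tfrac32x^2+\tfrac12x,\qquad
  B_4(x)=x^4-2x^3+x^2-\tfrac1{30}.
\]

\begin{lemma}\label{lem:key}
For integers $m\geq2$ and $k\geq1$, and real $\lambda>0$, define $R_m$ by
\begin{equation}\label{eq:G}
  G(k,\lambda)
  =-\sum_{j=2}^m\frac{B_j(\lambda-k)}{j(j-1)\lambda^{j-1}}+R_m(k,\lambda).
\end{equation}
Then, with the usual convention $\int_\lambda^k=-\int_k^\lambda$,
\begin{align}
  R_m(k,\lambda)
  &=\int_\lambda^k\frac{B_m(t-k)}{m\,t^m}\,\rd t
  +\int_k^\infty\frac{B_m(t-\lfloor t\rfloor)}{m\,t^m}\,\rd t
  \label{eq:R}\\
  &=\OO_m\bigg(\frac{(1+|k-\lambda|)^{m+1}}{\min\{k,\lambda\}^m}
  +\frac1{k^{m-1}}\bigg).
  \label{eq:R.bound}
\end{align}
\end{lemma}

The objects in this lemma are classical. The sum in \eqref{eq:G} is the
shifted Stirling series \citep[Eq.~5.11.8]{NIST2010} used by
\citet{Elezovic2026}. Telescoping by means of \eqref{eq:Bernoulli} is the
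mechanism behind the Euler--Maclaurin formula, and we identify the
constant $\sqrt{2\pi}$ from the total mass, as in Chapter~VII of
\citet{Feller1968}. Our contribution is the route: one differentiation in
$\lambda$ yields the series together with a remainder that is valid for
every value of $k-\lambda$, so the logarithm needs no further expansion.
(For the first-order de Moivre--Laplace theorem, see \citet{JR1983} for a
proof without Stirling's formula and \citet{Cerf2025} for a proof without
series expansions.)

Theorem~\ref{thm:main} comes from the case $m=4$. Leaving $m$ free extends
the logarithmic expansion of \citet{Elezovic2026} from bounded deviations
to the whole bulk.

\begin{corollary}\label{cor:all}
Let $m\geq2$ and $\eta\in(0,1)$. For all $N\in\N$ and
$\bb{k}\in\mathcal{B}_{N,\bb{p}}(\eta)$,
\begin{align*}
  \log\Big(p_N(\bb{k})\sqrt{(2\pi N)^d\,p_1\cdots p_{d+1}}\Big)
  &=\sum_{j=2}^m\frac{1}{j(j-1)N^{j-1}}
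  \bigg\{B_j(0)-\sum_{i=1}^{d+1}\frac{B_j(Np_i-k_i)}{p_i^{j-1}}\bigg\}\\
  &\quad+\OO_{m,d,\bb{p},\eta}
  \bigg(\frac{(1+\|\bb{k}-N\bb{p}\|_1)^{m+1}}{N^m}+\frac1{N^{m-1}}\bigg).
\end{align*}
\end{corollary}

\section{Application}\label{sec:application}

\citet{Carter2002} compared multinomial and normal experiments by adding
uniform noise to the counts. Theorem~3.2 of \citet{Ouimet2021a} removed a
factor $\log d$ from his bound, using a truncation to the bulk and joint
moments up to order six. Proposition~2.6 of \citet{BO2023} is a
non-asymptotic version of the underlying total variation estimate. We keep
Carter's construction. Since \eqref{eq:R} also holds outside the bulk, we
need no truncation, and three binomial moments suffice.

\begin{lemma}\label{lem:upper}
We have $G(N,N)\geq-1/(8N)$. Moreover, for all $k\in\N_0$ and $\lambda>0$,
with $h:=k-\lambda$,
\begin{equation}\label{eq:upper}
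  G(k,\lambda)+\frac{h^2}{2\lambda}
  \leq-\frac{h}{2\lambda}+\frac{h^2}{4\lambda^2}+\frac{h^3}{6\lambda^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$, \eqref{eq:upper} says that
$\frac12\log(2\pi\lambda)-\lambda/3\leq\frac34$. This holds because the
left-hand side has maximum $\frac12\log(3\pi)-\frac12<0.63$.

Let $k\geq1$ and $w(x):=x^2-x$. In Lemma~\ref{lem:key} with $m=2$, the
contributions of the constant $\frac16$ in $B_2$ cancel, which leaves
\[
  G(k,\lambda)=-\frac{h^2+h}{2\lambda}
  +\int_\lambda^k\frac{w(t-k)}{2t^2}\,\rd t-J_k,
  \qquad
  J_k:=\int_k^\infty\frac{|w(t-\lfloor t\rfloor)|}{2t^2}\,\rd t
  \leq\frac1{8k}.
\]
Taking $k=\lambda=N$ proves the first claim. Next, if $I$ is the interval
between $k$ and $\lambda$, then
\[
  \int_\lambda^k\frac{w(t-k)}{2t^2}\,\rd t
  -\int_\lambda^k\frac{w(t-k)}{2\lambda^2}\,\rd t
  =-\frac12\int_I w(t-k)\,|t^{-2}-\lambda^{-2}|\,\rd t\leq J_k.
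\]
Indeed, $w(t-k)$ is negative only for $t\in(k,k+1)$, and any such $t$ in
$I$ satisfies $t\leq\lambda$, hence $|t^{-2}-\lambda^{-2}|\leq t^{-2}$.
Since $\int_\lambda^k w(t-k)\,\rd t=h^3/3+h^2/2$, we obtain
\eqref{eq:upper}.
\end{proof}

Let $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$. The Le Cam distance $\Delta$
between experiments $\{\mu_\theta\}$ and $\{\nu_\theta\}$ is the larger of
$\inf_T\sup_\theta\|T\mu_\theta-\nu_\theta\|$ and
$\inf_T\sup_\theta\|\mu_\theta-T\nu_\theta\|$, where $T$ ranges over
Markov kernels.

\begin{theorem}[Bound on the Le Cam distance]\label{thm:LeCam}
For $R\geq1$, let $\Theta_R$ be the set of $\bb{p}$ as above with
$\max_{i\leq d+1}p_i\leq R\min_{i\leq d+1}p_i$. Denote by $\PP_{N,\bb{p}}$
and $\QQ_{N,\bb{p}}$ the $\mathrm{Multinomial}(N,\bb{p})$ and
$\mathrm{Normal}_d(N\bb{p},N\Sigma)$ laws. For all $d,N\in\N$,
\[
  \Delta\big(\{\PP_{N,\bb{p}}\}_{\bb{p}\in\Theta_R},
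  \{\QQ_{N,\bb{p}}\}_{\bb{p}\in\Theta_R}\big)
  \leq\frac{d+1}{2}\sqrt{\frac{R}{N}}.
\]
\end{theorem}

\begin{proof}
Let $\bb{K}\sim\PP_{N,\bb{p}}$, let $\bb{U}$ be an independent uniform
vector on $(-\frac12,\frac12)^d$, and let $\widetilde\PP_{N,\bb{p}}$ be the
law of $\bb{K}+\bb{U}$. Write $g$ for the density of $\QQ_{N,\bb{p}}$. As
$\bb{U}$ is centered with covariance $\frac1{12}\mathrm{Id}$, the
Kullback--Leibler divergence of $\widetilde\PP_{N,\bb{p}}$ from
$\QQ_{N,\bb{p}}$ is
\[
  H:=\EE\log\frac{p_N(\bb{K})}{g(\bb{K}+\bb{U})}
  =\EE\log\frac{p_N(\bb{K})}{g(\bb{K})}
  +\frac{\operatorname{tr}\Sigma^{-1}}{24N}.
\]
The first three moments of $K_i-Np_i$ are $0$, $Np_i(1-p_i)$ and
$Np_i(1-p_i)(1-2p_i)$, and the last two are at most $Np_i$. Put
$p_*:=\min_{i\leq d+1}p_i\leq\frac12$. By \eqref{eq:split} and
Lemma~\ref{lem:upper},
\[
  H\leq\sum_{i=1}^{d+1}\frac5{12Np_i}+\frac1{8N}
  +\frac1{24N}\sum_{i=1}^d\Big(\frac1{p_i}+\frac1q\Big)
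  \leq\frac{d+1}{2Np_*}.
\]
On $\Theta_R$ we have $1/p_*\leq R(d+1)$. Pinsker's inequality
\citep[Lemma~2.5]{Tsybakov2009} then gives
$\|\widetilde\PP_{N,\bb{p}}-\QQ_{N,\bb{p}}\|\leq\sqrt{H/2}
\leq\frac12(d+1)\sqrt{R/N}$.
This bounds one of the two infima, with the kernel that adds $\bb{U}$.
For the other, map each point of $\R^d$ to a nearest point of
$\{\bb{k}\in\N_0^d:\|\bb{k}\|_1\leq N\}$, breaking ties by a fixed rule.
This map sends $\widetilde\PP_{N,\bb{p}}$ to $\PP_{N,\bb{p}}$ and cannot
increase total variation.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The two integrals in \eqref{eq:R} obey the bound \eqref{eq:R.bound},
because $B_m(x)=\OO_m((1+|x|)^m)$. It remains to prove \eqref{eq:R}.

Put $b_j:=B_j(\lambda-k)/(j\lambda^j)$. By \eqref{eq:Bernoulli},
\[
  \frac{\partial}{\partial\lambda}G(k,\lambda)
  =\frac{k+\frac12}{\lambda}-1=-b_1,
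  \qquad
  \frac{\partial}{\partial\lambda}\,
  \frac{B_j(\lambda-k)}{j(j-1)\lambda^{j-1}}=b_{j-1}-b_j.
\]
The sum telescopes, and so
\begin{equation}\label{eq:derivative}
  \frac{\partial}{\partial\lambda}R_m(k,\lambda)
  =-\frac{B_m(\lambda-k)}{m\lambda^m}.
\end{equation}
Also, $R_m(n,n+1)=R_m(n+1,n+1)$ for $n\in\N$, since
$P_{n+1}(n)=P_{n+1}(n+1)$ and $B_j(1)=B_j(0)$. Thus
$t\mapsto R_m(\lfloor t\rfloor,t)$ is continuous on $[1,\infty)$.
Integrate \eqref{eq:derivative} along $(k,t)$ for $t$ from $\lambda$ to
$k$, and then along $(\lfloor t\rfloor,t)$ for $t$ from $k$ to $\infty$.
The second integral converges absolutely, so $c:=\lim_n R_m(n,n)$ exists,
and \eqref{eq:R} holds with $c$ added to its right-hand side. By
\eqref{eq:G}, $c=\lim_n G(n,n)$ does not depend on $m$.

To see that $c=0$, take $m=2$, fix $M>1$ and let $\lambda\to\infty$. What
we have just proved shows that, uniformly for
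$|k-\lambda|\leq M\sqrt\lambda$,
\[
  P_\lambda(k)=\frac{1}{\sqrt{2\pi\lambda}}
  \exp\Big(c-\frac{(k-\lambda)^2}{2\lambda}+\OO_M(\lambda^{-1/2})\Big).
\]
By Riemann sums, the total mass of these $k$ tends to
$e^c\int_{-M}^M(2\pi)^{-1/2}e^{-z^2/2}\,\rd z$. By Chebyshev's inequality,
that mass lies in $[1-M^{-2},1]$. Letting $M\to\infty$ gives $e^c=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, implied constants depend only on $d,\bb{p},\eta$. Let
$D:=1+\|\bb{\delta}_{\bb{k}}\|_1$. By \eqref{eq:bulk}, we have, for
$1\leq i\leq d+1$,
\begin{equation}\label{eq:in.bulk}
  k_i\geq(1-\eta)Np_i>0,\qquad |\delta_i|\leq D\leq2N^{1/6}.
\end{equation}
Apply Lemma~\ref{lem:key} with $m=4$, $k=k_i$ and $\lambda=Np_i$, so that
$\lambda-k=-\sqrt{N}\delta_i$. The remainder is $\OO(D^5N^{-3/2})$ by
\eqref{eq:R.bound} and \eqref{eq:in.bulk}. The same bound absorbs the
contributions of the last monomial of $B_3$ and the last three monomials
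of $B_4$. The other monomials of $B_2$, $B_3$ and $B_4$ give, in order,
\[
  G(k_i,Np_i)
  =-\bigg(\frac{\delta_i^2}{2p_i}+\frac{\delta_i}{2p_i\sqrt{N}}
  +\frac1{12p_iN}\bigg)
  +\bigg(\frac{\delta_i^3}{6p_i^2\sqrt{N}}+\frac{\delta_i^2}{4p_i^2N}\bigg)
  -\frac{\delta_i^4}{12p_i^3N}+\OO\bigg(\frac{D^5}{N^{3/2}}\bigg).
\]
With $k=\lambda=N$, the lemma gives $G(N,N)=-1/(12N)+\OO(N^{-3})$.
Therefore the log-ratio \eqref{eq:split} equals
\[
  y:=\frac{A_1}{\sqrt{N}}+\frac{A_2}{N}+\OO\bigg(\frac{D^5}{N^{3/2}}\bigg).
\]
Put $\tau:=D^3/\sqrt{N}$, which is at most $8$ by \eqref{eq:in.bulk}. The
three terms of $y$ are $\OO(\tau)$, $\OO(\tau^2)$ and $\OO(\tau^3)$,
respectively. Hence $y=\OO(\tau)$ is bounded, $y^2=A_1^2/N+\OO(\tau^3)$,
and
\[
  e^y=1+y+\frac{y^2}{2}+\OO(|y|^3)
  =1+\frac{A_1}{\sqrt{N}}+\frac{\frac12A_1^2+A_2}{N}+\OO(\tau^3).
\]
As $\tau^3=D^9N^{-3/2}$, this is \eqref{eq:LLT}.
\end{proof}

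\begin{proof}[Proof of Corollary~\ref{cor:all}]
By \eqref{eq:phi} and \eqref{eq:split}, the left-hand side equals
$\sum_{i=1}^{d+1}G(k_i,Np_i)-G(N,N)$. Apply \eqref{eq:G} and
\eqref{eq:R.bound} to each term, using $k_i\geq(1-\eta)Np_i$ and
$|k_i-Np_i|\leq\|\bb{k}-N\bb{p}\|_1$.
\end{proof}

\appendix
\section{Technical lemma}\label{sec:appendix}

The following identities turn \eqref{eq:LLT} into Equation (2.2) of
\citet{Ouimet2021a}. They are not used elsewhere in the paper.

\begin{lemma}
With all summation indices running over $\{1,\dots,d\}$,
\begin{align*}
  A_1&=-\frac12\sum_i\delta_i\Big\{\frac1{p_i}-\frac1q\Big\}
  +\frac16\sum_{i,j,\ell}\delta_i\delta_j\delta_\ell
  \Big\{\frac{\ind_{\{i=j=\ell\}}}{p_i^2}-\frac1{q^2}\Big\},\\
  \tfrac12A_1^2+A_2
  &=-\frac1{12}\sum_{i,j,\ell,n}\delta_i\delta_j\delta_\ell\delta_n
  \Big\{\frac{\ind_{\{i=j=\ell\}}}{p_i^2}-\frac1{q^2}\Big\}
  \Big\{\frac1{p_n}-\frac1q\Big\}\\
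  &\quad-\frac1{12}\sum_{i,j,\ell,n}\delta_i\delta_j\delta_\ell\delta_n
  \Big\{\frac{\ind_{\{i=j=\ell=n\}}}{p_i^3}+\frac1{q^3}\Big\}
  +\frac1{72}\bigg(\sum_{i,j,\ell}\delta_i\delta_j\delta_\ell
  \Big\{\frac{\ind_{\{i=j=\ell\}}}{p_i^2}-\frac1{q^2}\Big\}\bigg)^2\\
  &\quad+\frac18\sum_{i,j}\delta_i\delta_j
  \Big\{\frac{3}{p_i^2}\ind_{\{i=j\}}+\frac{2}{p_ip_j}\ind_{\{i<j\}}
  -\frac2{p_iq}+\frac3{q^2}\Big\}
  +\frac1{12}\Big\{1-\sum_i\frac1{p_i}-\frac1q\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $S_{r,s}:=\sum_{i=1}^{d+1}\delta_i^r/p_i^s$. Then
$A_1=-\frac12S_{1,1}+\frac16S_{3,2}$, and
\[
  \tfrac12A_1^2+A_2
  =-\tfrac1{12}S_{3,2}S_{1,1}-\tfrac1{12}S_{4,3}+\tfrac1{72}S_{3,2}^2
  +\tfrac18\big(S_{1,1}^2+2S_{2,2}\big)+\tfrac1{12}(1-S_{0,1}).
\]
These expressions match the claimed ones term by term. Indeed,
$\delta_{d+1}=-\sum_i\delta_i$ gives, for $r\geq1$,
\[
  S_{r,s}=\sum_{i_1,\dots,i_r}\delta_{i_1}\cdots\delta_{i_r}
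  \bigg\{\frac{\ind_{\{i_1=\dots=i_r\}}}{p_{i_1}^s}
  +\frac{(-1)^r}{q^s}\bigg\},
\]
and in particular
\[
  S_{1,1}^2+2S_{2,2}
  =3\sum_i\frac{\delta_i^2}{p_i^2}
  +2\sum_{i<j}\frac{\delta_i\delta_j}{p_ip_j}
  -2\sum_{i,j}\frac{\delta_i\delta_j}{p_iq}
  +3\sum_{i,j}\frac{\delta_i\delta_j}{q^2}.
  \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arenbaev(1976)]{Arenbaev1976}
Arenbaev, N.~K. 1976. Asymptotic behavior of the multinomial distribution.
\emph{Teor. Veroyatnost. i Primenen.}, \textbf{21}, 826--831.

\bibitem[Bax \& Ouimet(2023)]{BO2023}
Bax, E., \& Ouimet, F. 2023. Non-asymptotic approximations for Pearson's
chi-square statistic and its application to confidence intervals for
strictly convex functions of the probability weights of discrete
distributions. arXiv:2309.01882.

\bibitem[Bhattacharya \& Ranga Rao(1976)]{BR1976}
Bhattacharya, R.~N., \& Ranga Rao, R. 1976. \emph{Normal Approximation and
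Asymptotic Expansions}. Wiley.

\bibitem[Carter(2002)]{Carter2002}
Carter, A.~V. 2002. Deficiency distance between multinomial and
multivariate normal experiments. \emph{Ann. Statist.}, \textbf{30},
708--730.

\bibitem[Cerf(2025)]{Cerf2025}
Cerf, R. 2025. Revisiting De Moivre--Laplace. arXiv:2512.22330.

\bibitem[Elezovi\'c(2026)]{Elezovic2026}
Elezovi\'c, N. 2026. Multinomial probabilities near the mode: integer
modes and the complete local expansion. arXiv:2609.20229.

\bibitem[Feller(1968)]{Feller1968}
Feller, W. 1968. \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~I, 3rd edn. Wiley.

\bibitem[Jensen \& Rootz\'en(1983)]{JR1983}
Jensen, E.~L., \& Rootz\'en, H. 1983. A note on de Moivre's limit
theorems: easy proofs. Preprint No.~3, Institute of Mathematical
Statistics, University of Copenhagen.

\bibitem[Levin(1981)]{Levin1981}
Levin, B. 1981. A representation for multinomial cumulative distribution
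functions. \emph{Ann. Statist.}, \textbf{9}, 1123--1126.

\bibitem[Olver et~al.(2010)]{NIST2010}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., \& Clark, C.~W. (eds).
2010. \emph{NIST Handbook of Mathematical Functions}. Cambridge University
Press.

\bibitem[Ouimet(2021a)]{Ouimet2021a}
Ouimet, F. 2021a. A precise local limit theorem for the multinomial
distribution and some applications. \emph{J. Statist. Plann. Inference},
\textbf{215}, 218--233. arXiv:2001.08512.

\bibitem[Ouimet(2021b)]{Ouimet2021b}
Ouimet, F. 2021b. On the Le Cam distance between Poisson and Gaussian
experiments and the asymptotic properties of Szasz estimators.
\emph{J. Math. Anal. Appl.}, \textbf{499}, 125033. arXiv:2010.05146.

\bibitem[Siotani \& Fujikoshi(1984)]{SF1984}
Siotani, M., \& Fujikoshi, Y. 1984. Asymptotic approximations for the
distributions of multinomial goodness-of-fit statistics.
\emph{Hiroshima Math. J.}, \textbf{14}, 115--124.

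\bibitem[Tanabe \& Sagae(1992)]{TS1992}
Tanabe, K., \& Sagae, M. 1992. An exact Cholesky decomposition and the
generalized inverse of the variance-covariance matrix of the multinomial
distribution, with applications. \emph{J. Roy. Statist. Soc. Ser. B},
\textbf{54}, 211--219.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.~B. 2009. \emph{Introduction to Nonparametric Estimation}.
Springer.

\end{thebibliography}

\end{document}
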